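# Eviction Path Proposals for Sampling Weighted Permutations in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABS­TRACT

Path auxiliary samplers chain informed local moves in order to leave local optima, and sharp distributions on permutations are their main example. No guarantee was known for this example, and the choice of path length was left open. We show that paths of swaps can need time exponential in the range $U$ of the weights, for every monotone balancing function and every path length. We then give a rejection-free path sampler that draws from any $n\times n$ weighted permutation model in time $\tilde O(n^2(1+U))$. This is near-linear in the input whenever $U$ is polylogarithmic. More generally, for a matrix with entries in $[0,1]$ whose ratio of near-perfect to perfect matchings is $\rho$, we sample in time $\tilde O(n^2\log\rho)$ and approximate the permanent within $1\pm\varepsilon$ in further time $\tilde O(n^2/\varepsilon^2)$. The best previous general bound is $\tilde O(n^3)$, which our algorithm matches in the worst case.

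## 1 INTRODUCTION

Record linkage, tracking and ranking all lead to energy-based models on permutations. The basic one gives a permutation $\sigma$ the energy $\sum_i w_{i,\sigma(i)}$, and its partition function is a permanent. It is a standard benchmark for informed Markov chain Monte Carlo (Zanella, 2020), because it develops deep local optima as the weights spread out.

Sun et al. (2022a) introduced the path auxiliary sampler (PAS), which makes several informed moves before one acceptance test. On permutations with Gaussian weights, they observed that PAS escapes optima that trap single-step samplers. They left open how long a path should be. Later scaling results answer this for product targets (Sun et al., 2022b), which have no such traps. The underlying question remains: how fast can a path sampler be on a sharp target?

Approximate counting provides the benchmark. Jerrum et al. (2004) showed that weighted permutations can be sampled in polynomial time, and a series of improvements has brought the cost to $\tilde O(n^3)$ (Chen et al., 2026b). The input has only $n^2$ entries.

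In this work, we reach the input size, up to logarithmic factors, for every weight matrix of polylogarithmic range. The dependence on the range, and hence on the inverse temperature, is linear. In our paths, a row gives up its column and claims another, the evicted row does the same, and the path ends when a free column is claimed. We prove that this process has spectral gap at least one for all weights. Its cost therefore depends only on how long the paths are. We control their length by an auction, which learns $n$ column weights from the paths themselves.

The result is Theorem 3. It also gives near-quadratic sampling and counting of perfect matchings in every bipartite graph with a polynomial ratio of near-perfect to perfect matchings, the class studied by Jerrum & Sinclair (1989).

## 2 BACKGROUND

**Weighted Permutation Model:** Let $n\ge2$ and $A_{ij}=e^{-w_{ij}}\in[0,1]$. Zero entries are allowed, provided $\operatorname{per}A>0$. The target is $\pi(\sigma)=\prod_iA_{i\sigma(i)}/\operatorname{per}A$. Writing $A^{ij}$ for $A$ without row $i$ and column $j$, the *hole ratio* is
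$$\rho=\sum_{i,j}\operatorname{per}A^{ij}\big/\operatorname{per}A .$$
Expanding the permanent along each row shows that $\rho\ge n$. It also shows that $\rho\le ne^U$ when all $w_{ij}\in[0,U]$.

**Path Auxiliary Sampler:** Let $g>0$ satisfy $g(x)=xg(1/x)$. The informed walk $Q_g$ moves from $\sigma$ to a neighbor $\sigma'$ with probability $g(\pi(\sigma')/\pi(\sigma))/Z_g(\sigma)$, where $Z_g$ normalizes. Neighbors differ by one swap. PAS draws a length $L$ from a prior, takes $L$ steps of $Q_g$, and accepts the endpoint $\sigma'$ with probability $\min\{1,Z_g(\sigma)/Z_g(\sigma')\}$.

**Spectral Gap:** Let $\mathcal L$ generate an irreducible $\mu$-reversible process, and let $\mathcal E(h)=-\langle h,\mathcal Lh\rangle_\mu$. If the nonzero eigenvalues of $-\mathcal L$ are at least one, then running for time $T$ multiplies the $\chi^2$ divergence from $\mu$ by at most $e^{-2T}$. For the stationary process, the spectral theorem gives
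$$\operatorname{Var}\Big(\frac1T\int_0^TF(M_s)\,ds\Big)\le\frac2T\sup_h\frac{\operatorname{Cov}(F,h)^2}{\mathcal E(h)}. \tag{1}$$

**Cost Model:** Real arithmetic, $\exp$, $\log$ and uniform random numbers have unit cost. Given a bound $\bar\rho\ge\rho$ and an accuracy $\varepsilon$, the notation $\tilde O$ hides powers of $\log(n\log\bar\rho/\varepsilon)$.

## 3 EVICTION PATH PROPOSAL

Tuning the weight function and path length of PAS is not enough.

**Proposition 1.** *For every $n\ge6$ and $U>0$, there are weights in $\{0,U\}$ with the following property. For every nondecreasing balancing function $g$ and every length prior with mean $\bar L$, the spectral gap of PAS is at most $\bar Ln^4e^{-U}$.*

In this example a long cycle can be rotated only through permutations that contain an expensive pair. Our sampler leaves that pair unmatched instead. We first define the process, then control its path length, and finally assemble the algorithm.

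### 3.1 PROPOSAL VIA EVICTION PATH

Rows and columns form two disjoint sets of vertices. A vertex is *free* in a partial matching $M$ if it is unmatched. For a nonnegative matrix $B$ with $\operatorname{per}B>0$ and positive vertex weights $z$, define
$$W(M)=\prod_{(i,j)\in M}B_{ij}\prod_{v\text{ free}}z_v,\qquad \mu(M)=\frac{W(M)}{\sum_{M'}W(M')}.$$
Thus $\mu(M)\propto\prod_{(i,j)\in M}\lambda_{ij}$, with activities $\lambda_{ij}=B_{ij}/(z_iz_j)$. Conditioned on $M$ being perfect, $\mu$ is the permutation model of $B$.

The *eviction process* has two moves.

1. Each matched pair is dropped at rate $1$.
2. Each free row $i$ claims column $j$ at rate $\lambda_{ij}$. If another row holds $j$, that row becomes free.

A drop starts a path, evictions extend it, and a claim on a free column ends it. Many paths can be open at once. There is no acceptance test and no length prior.

**Theorem 1.** *For all nonnegative activities, the eviction process is $\mu$-reversible and has spectral gap at least $1$.*

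The idea is that moves at different columns commute unless one row claims both columns. These conflicts add up to a square, minus a term that each column can absorb. The proof is in Sec A.2.

### 3.2 WHAT DETERMINES THE PATH LENGTH

Given a *slack* $t>0$ and positive column weights $y$, the *model* $(t,y)$ uses
$$z_i=t\,(By)_i\ \text{ for rows},\qquad z_j=t/y_j\ \text{ for columns}.$$
Then $\lambda_{ij}=P_{ij}/t^2$, where $P_{ij}=B_{ij}y_j/(By)_i$ has row sums one. After alias tables are built in time $O(n^2)$, each move costs $O(1)$.

Let $1_v$ indicate that $v$ is free, and put $p_v=\mathbb E1_v$ and $p_{ij}=\mathbb E1_i1_j$. Let $K$ be the number of free rows, and define
$$N=\mathbb EK,\qquad \Psi=-\log\mu(M\text{ is perfect}),\qquad d_j=\sum_iP_{ij}p_i,$$
$$\kappa(B,y)=\sum_{i,j}\frac{(By)_i}{y_j}\,\frac{\operatorname{per}B^{ij}}{\operatorname{per}B}.$$
We call $d_j$ the *demand* for column $j$. Note that $\sum_jd_j=\sum_jp_j=N$.

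In equilibrium, one unit of time costs at most $n+N/t^2$ moves on average. We aim to keep $N$ of order $tn$, so that paths have mean length at most about $1/t$.

**Lemma 1.** *For all positive vertex weights:*

*(a) $\operatorname{Cov}(1_u,1_v)$ is nonnegative for a row and a column, and nonpositive for two distinct rows. Moreover $\sum_v|\operatorname{Cov}(1_u,1_v)|\le2p_u$.*

*(b) $\operatorname{Var}K\le N\le\Psi\le\sum_{i,j}z_iz_j\operatorname{per}B^{ij}/\operatorname{per}B\le e^\Psi-1$.*

*In the model $(t,y)$, the sum in (b) equals $t^2\kappa(B,y)$, and:*

*(c) $p_jd_j\le t^2$ and $p_{ij}d_j\le2t^2p_i$ for every row $i$ and column $j$.*

By (c), a column cannot be both often free and heavily demanded. Hence $N\gg tn$ forces a mismatch between supply and demand. A constant amount of process time reveals this mismatch, even when only $O(1)$ rows are free.

**Lemma 2.** *Run the stationary process of the model $(t,y)$ for time $T$, and let $\hat p_i$ be the fraction of time that row $i$ is free. Then $\mathbb E\sum_i|\hat p_i-p_i|\le N\sqrt{8/T}$.*

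### 3.3 BALANCING BY AUCTION

The auction lowers $t$ gradually while adjusting $\varphi=\log y$. Fix
$$D=8+3\log n,\qquad\gamma=\frac1{100D},$$
and an integer $\ell\ge C\log n$, where $C$ is a large absolute constant. The auction builds a *ladder* of models $(t_0,y_0),\dots,(t_k,y_k)$, with activities $\lambda_0,\dots,\lambda_k$. A ladder is *valid* if $\Psi_l\le20Dt_ln$ for every $l$.

The subroutine CLIMB samples the last model of a ladder. It starts from the empty matching and runs model $0$ for time $n+\ell$. Then, for each $l<k$, it sets $S_l=\lceil20Dt_ln\rceil$ and runs the activities $\lambda_l^{1-\alpha}\lambda_{l+1}^\alpha$ for time $\ell$, successively for $\alpha=1/S_l,2/S_l,\dots,1$.

**Algorithm 1: Auction**

```
Input: matrix B, column weights y_0 = exp(φ_0)
Set t_0 = 1, k = 0
while t_k > 1/(40 D n):
    repeat 128ℓ times, independently:
        draw M by CLIMB on models 0,...,k
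        run model k from M for time 512 and record p̂
        compute d̂_j = Σ_i P_ij p̂_i
        vote s_j = +1 if d̂_j ≤ t_k, and s_j = −1 otherwise
    let s̄ be the average vote
    φ_{k+1} = φ_k + (1/25) (s̄ + (φ_0 − φ_k)/(2D))
    t_{k+1} = (1 − γ) t_k;  k = k + 1
Output: the ladder
```

There are $O(D^2)$ rounds, and every $t_k$ is at least $1/(41Dn)$.

**Lemma 3.** *On a valid ladder built by Algorithm 1, CLIMB has total variation error $n^{O(1)}e^{-\ell}$ and expected cost $O(D^4\ell n^2)$. On an invalid ladder its expected cost is $O(D^4\ell n^3)$.*

**Theorem 2.** *Suppose $\kappa(B,y_0)\le e^{2D}$. Then Algorithm 1 takes expected time $O(D^6\ell^2n^2)$ and returns a valid ladder with probability at least $1-e^{-\ell/2}$. In that event the last model has $\Psi\le1/2$ and $\kappa(B,y_k)\le(41Dn)^2$.*

The quadratic cost comes from a cancellation. At slack $t$, CLIMB makes about $tn$ runs, and each costs about $n/t$ moves.

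### 3.4 THE FULL ALGORITHM

Theorem 2 needs column weights that are already polynomially good. We obtain them by adding a uniform background to $A$ and removing it in stages. Let $J$ be the all-ones matrix, let $m_*=\lceil\log_n(n\bar\rho)\rceil$, and put
$$B_m=A+n^{-m}J\quad(0\le m\le m_*),\qquad B_{m_*+1}=A.$$

**Lemma 4.** *We have $\kappa(B_0,\mathbf 1)\le2n^2$, and $\kappa(B_{m+1},y)\le n^2\kappa(B_m,y)$ for all $m\le m_*$ and all $y$.*

The full algorithm runs the auction on $B_0,B_1,\dots,B_{m_*+1}$. The first auction starts from $y=\mathbf 1$, and each later one starts from the final weights of its predecessor. The algorithm then calls CLIMB on the last ladder up to $\ell$ times and returns the first perfect matching. If there is none, it returns an arbitrary permutation.

**Theorem 3.** *Let $A\in[0,1]^{n\times n}$ have positive permanent, and let $\bar\rho\ge\rho$ and $\varepsilon\in(0,1/2)$ be given. Take $\ell=\lceil C\log(n\log\bar\rho/\varepsilon)\rceil$.*

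*(i) The algorithm returns a permutation within total variation distance $\varepsilon$ of $\pi$, in expected time $O(n^2\log\bar\rho\cdot\ell^2\log^5n)$. Each further sample costs $\tilde O(n^2)$.*

*(ii) In further expected time $\tilde O(n^2/\varepsilon^2)$, one can compute a number that lies in $(1\pm\varepsilon)\operatorname{per}A$ with probability at least $3/4$.*

## 4 RELATED WORKS

Locally balanced proposals are due to Zanella (2020). Sun et al. (2022a) composed them into paths, and Sun et al. (2022b) found the optimal length for product targets. Our process keeps the informed path but lets it pass through partial matchings.

Sliding holes through matchings goes back to Broder (1986) and Jerrum & Sinclair (1989), whose running time is polynomial in $\rho$. Our switching arguments follow theirs, and Lemma 1(a,b) belongs to the classical theory of Heilmann & Lieb (1972). Jerrum et al. (2004) removed the dependence on $\rho$ by annealing $n^2$ hole weights. Bezáková et al. (2008) reduced the time to $\tilde O(n^7)$, and Chen et al. (2026a;b) reduced it to $\tilde O(n^3)$. Lemma 2 rests on a restricted Poincaré inequality, a tool that Chen et al. (2026a) use for learning hole weights.

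Rescaling vertices to control holes appears in the algorithm for general graphs of OpenAI (2026), simplified by Liu & Meng (2026). Dong & Jain (2026) and Kudria et al. (2026) approximate the permanent deterministically by rescaled sums over partial matchings. Our potential $\Psi$ is closely related to the convex objective of Dong & Jain. Our update is a Frank–Wolfe step on this potential, and it resembles the auction of Bertsekas (1988).

Miao & Yin (2026) sample partial matchings in near-linear time at a fixed activity. We need activities as large as $n^2$, so the activity-free constant in Theorem 1 is essential. Its proof uses the discrete Bochner method of Boudou et al. (2006). The idea of exploiting a positive semidefinite conflict term comes from Kondratiev et al. (2013).

## 5 APPLICATIONS

**Weighted Permutation Model:** If the weights lie in an interval of length $U$, subtract their minimum and take $\bar\rho=ne^U$. Sampling then costs $\tilde O(n^2(1+U))$. With $U=\log^2n$ this is near-linear, while Proposition 1 makes PAS superpolynomial.

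**Gaussian Weights:** The benchmark of Zanella (2020) and Sun et al. (2022a) has independent Gaussian weights with standard deviation $\tau$. With high probability $U\le6\tau\sqrt{\log n}$, so the cost is $\tilde O(n^2(1+\tau))$.

**Bipartite Graphs:** For a 0/1 matrix with $\rho\le n^{O(1)}$, sampling costs $\tilde O(n^2)$ and counting costs $\tilde O(n^2/\varepsilon^2)$. Examples include graphs of minimum degree at least $n/2$ (Jerrum & Sinclair, 1989) and periodic rectangular lattices with even sides in any dimension (Kenyon et al., 1996).

**Arbitrary Matrices:** The dual variables of the Hungarian algorithm rescale any nonnegative matrix with positive permanent so that its entries are at most one and some permutation consists of ones. Then $\rho\le n\cdot n!$, and Theorem 3 gives total time $\tilde O(n^3+n^2/\varepsilon^2)$.

## 6 DISCUSSION AND CONCLUSION

The exponent two cannot be lowered. Set every weight to $2\log n$ except for one hidden zero. A sample contains that entry with probability at least $4/5$, so a sampler must read $\Omega(n^2)$ entries.

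We do not improve the cubic bound when $\log\rho$ is of order $n$, and near-linear time for every matrix remains open. The constants and logarithmic factors are large, and we report no experiments.

On weighted permutations, path length need not be chosen by hand. Paths can end on their own, and balancing supply against demand keeps them short enough for near-linear sampling.

## A PROOFS

### A.1 Proof for Proposition 1

Let $m=n-2$. Set $w_{ij}=0$ if $i,j>m$, or if $i,j\le m$ and $j-i\in\{0,1\}$ modulo $m$. Set all other weights to $U$, and let $f$ denote the energy. There are four ground states. They act on $\{1,\dots,m\}$ as the identity or as the shift, and on the last two points in either way. The two types are at least $m-1\ge3$ swaps apart.

Let $H$ be the set of permutations within one swap of an identity-type ground state, so $|H|\le n^2$. The relabeling $(i,j)\mapsto(-i,1-j)$ modulo $m$ of the first $m$ rows and columns preserves $w$. It maps $H$ to a disjoint set, so $\pi(H)\le1/2$.

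The walk $Q_g$ has stationary measure $e^{-f}Z_g$ and symmetric edge flows $e^{-f(\sigma)}g(e^{f(\sigma)-f(\sigma')})$. Normalize $g(1)=1$. By monotonicity, an edge flow is at most $\max\{e^{-f(\sigma)},e^{-f(\sigma')}\}$. At most $n^4/2$ edges leave $H$, and none touches a ground state, so each has flow at most $e^{-U}$.

Every state of $H$ is adjacent to a ground state, so $Z_g\ge1$ on $H$. A union bound over the steps gives
$$\sum_{\sigma\in H}e^{-f(\sigma)}Q_g^L(\sigma,H^c)\le\sum_{\sigma\in H}e^{-f(\sigma)}Z_g(\sigma)Q_g^L(\sigma,H^c)\le\tfrac12Ln^4e^{-U}.$$
Rejection only lowers the left side, and $\sum_He^{-f}\ge2$. Averaging over $L$ and testing the gap on the indicator of $H$ proves the claim. ∎

### A.2 Proof for Theorem 1

Encode a matching by $x=(x_j)$, where $x_j$ is the row holding column $j$, or $0$ if $j$ is free. Put $\lambda_{0j}=1$, so that $\mu(x)\propto\prod_j\lambda_{x_jj}$.

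Call a value $a$ *allowed at $j$* if $a=0$ or no other column holds $a$. Let $\nabla_{j,a}h$ be the change in $h$ when $x_j$ is set to $a$. Then $\mathcal L=\sum_j\mathcal L_j$, where
$$\mathcal L_jh=\sum_{a\text{ allowed}}\lambda_{aj}\nabla_{j,a}h=Z_j\big(\mathbb E[h\mid x_{-j}]-h\big),\qquad Z_j=\sum_{a\text{ allowed}}\lambda_{aj}.$$
Since $Z_j$ depends only on $x_{-j}$, each $\mathcal L_j$ is self-adjoint. Moreover $\mathcal E(h)=\sum_j\mathbb E[Z_jV_j]$, where $V_j=\operatorname{Var}(h\mid x_{-j})$. Every state communicates with the empty matching, so the process is irreducible.

*Two columns.* For $j\ne l$,
$$\langle\mathcal L_jh,\mathcal L_lh\rangle=\sum_x\mu(x)\sum_{a,b}\lambda_{aj}\lambda_{bl}\,\nabla_{j,a}h\,\nabla_{l,b}h,$$
where $a$ is allowed at $j$ and $b$ is allowed at $l$. Making both changes gives a matching, unless $a=b$ is a free row.

Outside this exception, the four choices in $\{x_j,a\}\times\{x_l,b\}$ are all matchings. The coefficient $\mu(x)\lambda_{aj}\lambda_{bl}$ is unchanged by exchanging $x_j$ with $a$, or $x_l$ with $b$. Averaging $(h_{10}-h_{00})(h_{01}-h_{00})$ over these exchanges gives $\frac14(h_{00}-h_{10}-h_{01}+h_{11})^2\ge0$. We may therefore keep only the exceptional terms:
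$$\sum_{j\ne l}\langle\mathcal L_jh,\mathcal L_lh\rangle\ge\mathbb E\sum_{i\text{ free}}\Big[\Big(\sum_j\lambda_{ij}\nabla_{j,i}h\Big)^2-\sum_j\lambda_{ij}^2(\nabla_{j,i}h)^2\Big].$$
Dropping the square yields
$$\|\mathcal Lh\|^2\ge\sum_j\mathbb E\Big[(\mathcal L_jh)^2-\sum_{i\text{ free}}\lambda_{ij}^2(\nabla_{j,i}h)^2\Big]. \tag{2}$$

*One column.* Condition on $x_{-j}$. For allowed $a$, let $\nu_a=\lambda_{aj}/Z_j$, and let $h_a$ be the value of $h$, centered under $\nu$. The conditional mean of the $j$th bracket in (2) is
$$Z_j^2\Big[V_j-\sum_{i\ne0}\nu_i^2\sum_a\nu_a(h_i-h_a)^2\Big]=Z_j^2\Big[V_j-\sum_{i\ne0}\nu_i^2(h_i^2+V_j)\Big].$$
By Cauchy–Schwarz,
$$(\nu_ih_i)^2=\Big(\sum_{a\ne i}\nu_ah_a\Big)^2\le(1-\nu_i)(V_j-\nu_ih_i^2).$$
This rearranges to $\nu_i(h_i^2+V_j)\le V_j$. The conditional mean is therefore at least $Z_j^2\nu_0V_j=Z_jV_j$.

Thus $\|\mathcal Lh\|^2\ge\mathcal E(h)$, and every nonzero eigenvalue of $-\mathcal L$ is at least one. ∎

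### A.3 Proof for Lemma 1

Let $M,M'$ be independent samples from $\mu$. A vertex $u$ that is free in exactly one of them is an end of a path component of $M\triangle M'$. *Switching at $u$* exchanges the edges of this path between the two matchings. If $u$ is free in both or in neither, switching does nothing. This operation is an involution that preserves $\mu\otimes\mu$. It changes which vertices are free only at the two ends of the path.

(a) Put $\Delta_v=1_v(M)-1_v(M')$, so that $\operatorname{Cov}(1_u,1_v)=\frac12\mathbb E\Delta_u\Delta_v$. For $v\ne u$, switching at $u$ negates $\Delta_u\Delta_v$ unless $u$ and $v$ are the two ends of one path. Only that event contributes. On it, the product is $+1$ for a row and a column, and $-1$ for two rows. The path from $u$ has just one other end, so
$$\sum_{v\ne u}|\operatorname{Cov}(1_u,1_v)|\le\tfrac12\mathbb P(\Delta_u\ne0)\le p_u.$$
Adding $\operatorname{Var}1_u\le p_u$ proves (a).

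(b) By (a), $\operatorname{Var}K\le N$. Multiply every row weight by $x\in(0,1]$, and let $Z(x)$ and $N(x)$ be the resulting total weight and mean. Then $(\log Z)'=N(x)/x$ and $xN'(x)=\operatorname{Var}_xK\le N(x)$. So $(\log Z)'$ is nonincreasing. Its value at $1$ is $N$, its value at $0$ is the sum in (b), and its integral over $[0,1]$ is $\Psi$. The last inequality in (b) follows from $Z(1)\ge Z(0)+Z'(0)$.

(c) We have $\sum_i\lambda_{ij}p_{ij}=\mu(j\text{ is matched})\le1$, and $p_{ij}\ge p_ip_j$ by (a). This gives $p_jd_j\le t^2$.

For the second inequality, consider triples $(k,M,M')$ in which row $k$ is free in $M$ and both $i$ and $j$ are free in $M'$. Give each the weight $\lambda_{kj}\mu(M)\mu(M')$. Their total weight is $p_{ij}d_j/t^2$.

Switch at $j$. The path from $j$ enters rows only along edges of $M$, so it avoids $k$. Now $k$ and $j$ are both free in the first matching, and we add $(k,j)$ to it. This map is injective, since $k$ is the new partner of $j$ and the switch can be undone. The resulting pair has probability equal to the weight of the triple, and $i$ is free in at least one of its two matchings. Such pairs have total probability at most $2p_i$. ∎

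### A.4 Proof for Lemma 2

Fix a row $i$, and let $M^*$ be the first matching after switching at $i$. Switching exchanges the events $\Delta_i=1$ and $\Delta_i=-1$, so
$$\operatorname{Cov}(1_i,h)=\mathbb E[\Delta_ih(M)]=\mathbb E\big[1_{\{\Delta_i=1\}}(h(M)-h(M^*))\big].$$
On $\{\Delta_i=1\}$, write the path as $i=i_1,j_1,i_2,j_2,\dots$, with $(i_r,j_r)\in M'$ and $(i_{r+1},j_r)\in M$. The successive claims $i_r\to j_r$ turn $M$ into $M^*$.

Let $X$ be the state just before the $s$th claim, and write that claim as $u\to j$. Define
$$X'=M'\setminus\{(i_r,j_r):r\le s\}\ \cup\ \{(i_{r+1},j_r):r<s\}.$$
This is a matching in which $i$ and $j$ are free, and $\mu(M)\mu(M')=\mu(X)\lambda_{uj}\mu(X')$.

The tuple $(X,u,j,X')$ determines $(i,M,M',s)$. Indeed, $i$ is the other end of the path from $u$ in $X\triangle X'$, or is $u$ itself if $u$ is free in both. Switching at $u$ and adding $(u,j)$ to the second matching recovers $(M,M')$.

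For a claim $\omega=(X,u,j)$, put $c(\omega)=\mu(X)\lambda_{uj}$. Let $\theta_i(\omega)$ be the $\mu$-mass of the matchings $X'$ that arise with source $i$. We have shown that
$$\operatorname{Cov}(1_i,h)=-\sum_\omega c(\omega)\theta_i(\omega)\nabla_{j,u}h(X),\qquad\theta_i(\omega)\le p_{ij},\qquad\sum_i\theta_i(\omega)\le p_j.$$
Since $\sum_\omega c(\omega)(\nabla_{j,u}h)^2\le2\mathcal E(h)$, Cauchy–Schwarz and (1) give $\operatorname{Var}\hat p_i\le\frac4T\sum_\omega c(\omega)\theta_i(\omega)^2$.

The claims on column $j$ have total $c$-weight $d_j/t^2$. By Lemma 1(c), $\theta_i/p_i\le2t^2/d_j$. Therefore
$$\sum_i\frac{\operatorname{Var}\hat p_i}{p_i}\le\frac4T\sum_j\frac{d_j}{t^2}\cdot\frac{2t^2}{d_j}\cdot p_j=\frac{8N}T.$$
Cauchy–Schwarz with $\sum_ip_i=N$ completes the proof. ∎

### A.5 Proof for Lemma 3

*Step sizes.* The update makes $\varphi_{k+1}-\varphi_0$ a convex combination of $\varphi_k-\varphi_0$ and $2D\bar s$. By induction,
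$$\|\varphi_k-\varphi_0\|_\infty\le2D,\qquad\|\varphi_{k+1}-\varphi_k\|_\infty\le2/25. \tag{3}$$
Between models $l$ and $l+1$, each $\log z_v$ therefore changes by some $b_v$ with $|b_v|\le0.1$. The interpolated law $\mu_\alpha$ is the tilt of $\mu_l$ by $e^{\alpha G}$, where $G=\sum_vb_v(1_v-1)$.

Lemma 1(a) gives $|dN_\alpha/d\alpha|\le0.2N_\alpha$ and $\operatorname{Var}_\alpha G\le0.04N_\alpha$. On a valid ladder, $N_l\le\Psi_l\le S_l$. So for $|\alpha|\le1$,
$$N_\alpha\le2S_l,\qquad\operatorname{Var}_\alpha G\le0.08S_l. \tag{4}$$
Let $\Xi(\alpha)=\sum_M\prod_{(i,j)\in M}\lambda_{ij}$ for the interpolated activities. Then $(\log\Xi)'=\mathbb E_\alpha G$ and $(\log\Xi)''=\operatorname{Var}_\alpha G$. For a step $\delta\le1/S_l$,
$$1+\chi^2(\mu_\alpha\,\|\,\mu_{\alpha+\delta})=\frac{\Xi(\alpha-\delta)\,\Xi(\alpha+\delta)}{\Xi(\alpha)^2}\le e^{0.08S_l\delta^2}\le2. \tag{5}$$

*Accuracy.* In model $0$ the activities have row sums one, so the empty matching has probability at least $2^{-n}$. By Theorem 1 the first run has error at most $e^{-\ell}$. By (5), each later run adds at most $e^{-\ell}$. There are $O(D^3n)$ runs.

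*Cost.* The interpolated activities are at most $2\lambda_l$. We simulate them by letting each free row propose from the table of model $l$ at rate $2/t_l^2$ and thinning the proposals. The event rate is at most $n+2K/t_l^2$.

Suppose a run for $\mu_\alpha$ starts from the exact preceding law. By (5) and Lemma 1(b), $\mathbb EK\le N_\alpha+\sqrt{N_\alpha}$ throughout the run. The accumulated error is at most $1/n$, and so adds at most one to $\mathbb EK$. The $l$th segment therefore costs
$$O\big(S_l\,\ell\,(n+S_l/t_l^2)\big)=O(D^2\ell n^2),$$
where we used $t_l\ge1/(41Dn)$. There are $O(D^2)$ segments, and the first run costs $O(n(n+\ell))$. On an invalid ladder, the bound $K\le n$ loses at most a factor $n$. ∎

### A.6 Proof for Theorem 2

*Convexity.* Each $W(M)$ is a nonnegative combination of exponentials of linear forms in $(\log t,\varphi)$. Hence $\Psi$ is jointly convex in these variables. Its derivatives are
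$$\partial\Psi/\partial\log t=2N,\qquad g_j:=\partial\Psi/\partial\varphi_j=d_j-p_j.$$
For $t\le1$, Lemma 1(b) gives $\Psi(te^{-D},\varphi_0)\le t^2e^{-2D}\kappa(B,y_0)\le t$. The tangent plane at $(t,\varphi)$ lies below this value, so
$$\langle g,\varphi_0-\varphi\rangle\le2DN-\Psi+t. \tag{6}$$
At $(1,\varphi_0)$ this gives $\Psi_0\le2Dn+1\le20Dn$, so the initial ladder is valid.

*The votes.* Suppose the ladder is valid up to $(t,\varphi)=(t_k,\varphi_k)$. The calls to CLIMB in this round use fresh randomness. By Lemma 3 we may treat them as exact independent samples, at a cost of $\ell n^{O(1)}e^{-\ell}$ in probability.

For one vote,
$$s_jg_j=-(d_j+p_j)+2d_j1_{\{\hat d_j\le t\}}+2p_j1_{\{\hat d_j>t\}}.$$
For the middle term, $d_j1_{\{\hat d_j\le t\}}\le t+|\hat d_j-d_j|$. Since $P$ has row sums one, Lemma 2 with $T=512$ gives $\mathbb E\|\hat d-d\|_1\le N/8$. For the last term, Markov's inequality and Lemma 1(c) give $p_j\,\mathbb P(\hat d_j>t)\le p_jd_j/t\le t$. Summing over $j$,
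$$\mathbb E\langle g,s\rangle\le-\tfrac74N+4tn.$$
Also $|\langle g,s\rangle|\le2N$ always. Hoeffding's inequality for the $128\ell$ votes shows that, with probability at least $1-e^{-\ell}$,
$$\langle g,\bar s\rangle\le-\tfrac32N+4tn.$$
Let $a=\bar s+(\varphi_0-\varphi)/(2D)$ be the update direction. Together with (6), this gives
$$\langle g,a\rangle\le-\frac N2-\frac\Psi{2D}+5tn. \tag{7}$$

*The step.* By (3), $\|a\|_\infty\le2$. Along $\varphi+\alpha a$, every $\log z_v$ has first derivative at most $2$ in absolute value. The second derivative vanishes for columns. For row $i$ it is the variance of $a_j$ under $P_{i\cdot}$, which is at most $4$. Lemma 1(a) then gives $|N'|\le4N$ and
$$\Psi''=\operatorname{Var}\Big(\sum_v(\log z_v)'1_v\Big)+\sum_ip_i(\log z_i)''\le16N(\alpha)+4N(\alpha).$$
For $\eta=1/25$, the Taylor remainder is at most $10\eta^2e^{4\eta}N\le\eta N/2$.

Lowering $t$ cannot increase $\Psi$. So (7) and $\Psi_k\le20Dt_kn$ give
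$$\Psi_{k+1}\le(1-2\gamma)\Psi_k+\frac{t_kn}5\le20D(1-\gamma)t_kn=20Dt_{k+1}n.$$
A union bound over the $O(D^2)$ rounds proves validity with probability at least $1-e^{-\ell/2}$, for $C$ large.

*Conclusion.* At the end, $1/(41Dn)\le t_k\le1/(40Dn)$. Thus $\Psi_k\le1/2$, and Lemma 1(b) gives $\kappa(B,y_k)\le t_k^{-2}\le(41Dn)^2$.

There are $O(D^2\ell)$ calls to CLIMB, and these dominate the cost of the measurements and tables. Invalid ladders have probability at most $1/n$. Lemma 3 therefore gives the stated expected time. ∎

### A.7 Proof for Lemma 4

The entries of $B_0$ lie in $[1,2]$. So its row sums are at most $2n$, and $\sum_j\operatorname{per}B_0^{ij}\le\operatorname{per}B_0$. This gives $\kappa(B_0,\mathbf 1)\le2n^2$.

Write $B=B_m$ and $B'=B_{m+1}$. Since $B'y\le By$, it suffices to prove
$$\operatorname{per}B'^{\,ij}\cdot\operatorname{per}B\le n^2\operatorname{per}B'\cdot\operatorname{per}B^{ij}. \tag{8}$$
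Let $A^M=\prod_{(u,v)\in M}A_{uv}$ and $k=K(M)$. Expanding the permanents gives
$$\operatorname{per}(A+\delta J)=\sum_MA^Mk!\,\delta^k,\qquad\operatorname{per}(A+\delta J)^{ij}=\sum_{M:\ i,j\text{ free}}A^M(k-1)!\,\delta^{k-1}.$$

Suppose first that $m<m_*$. The left side of (8) is a sum over pairs $(M,M')$ with $i,j$ free in $M$. Let $k$ and $k'$ be their numbers of free rows. Switch the paths at $i$ and at $j$, doing so only once if they coincide. This maps the pairs injectively to pairs with $i,j$ free in the second matching, which index the right side. It preserves $A^MA^{M'}$.

Each switched path begins with an edge of $M'$. So $(k,k')$ becomes $(k-c,k'+c)$ for some $c\in\{0,1,2\}$. The ratio of the old term to the new one is
$$\frac{(k-1)!\;k'!}{(k-c)!\,(k'+c-1)!}\;n^{1-c}.$$
For $c=0,1,2$ this equals $nk'/k$, $1$ and $(k-1)/(n(k'+1))$ respectively. Each is at most $n^2$.

Now suppose $m=m_*$, so that $B'=A$ and $\delta=n^{-m_*}\le1/(n\rho)$. Use $k!\le n^k$, and apply Lemma 1(b) to $A$ with all $z_v=\sqrt{n\delta}$. This gives $\operatorname{per}B\le e^{n\delta\rho}\operatorname{per}A\le n^2\operatorname{per}A$. Since $\operatorname{per}A^{ij}\le\operatorname{per}B^{ij}$, (8) follows. ∎

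### A.8 Proof for Theorem 3

(i) The choice of $D$ ensures $41Dn^2\le e^D$. By Lemma 4, the first auction meets the hypothesis of Theorem 2. If an auction succeeds, the next one starts with $\kappa\le n^2(41Dn)^2\le e^{2D}$.

There are $O(\log\bar\rho/\log n)$ auctions. For $C$ large, all of them succeed except with probability $\varepsilon/(20n)$. A failure inflates the later cost by at most a factor $n$, so the expected time is as stated.

The last model gives perfect matchings probability at least $e^{-1/2}$, and its conditional law on them is $\pi$. The final calls to CLIMB therefore add error at most $\ell n^{O(1)}e^{-\ell}+(1-e^{-1/2})^\ell\le\varepsilon/2$.

(ii) Take the valid ladder for $A$, with last model $k$, and write $\Xi_l$ for the value of $\Xi$ in model $l$. Then
$$\operatorname{per}A=W_k(\emptyset)\cdot\Xi_k\cdot\mu_k(M\text{ is perfect}).$$
The first factor is explicit. The last is at least $e^{-1/2}$. So $O(\varepsilon^{-2})$ calls to CLIMB estimate it within a factor $e^{\pm\varepsilon/10}$, with probability at least $0.95$.

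To estimate $\Xi_k$, prepend the models $(e^{l/10},y_0)$ for $l=\lceil5\log(10n/\varepsilon)\rceil,\dots,1$, and give their segments $S=n$. These segments also satisfy (4) and (5). In the new first model, $0\le\log\Xi\le n\log(1+\varepsilon/(10n))\le\varepsilon/10$.

Let $q$ be the total number of segments, and let $F=\lceil(100q/\varepsilon)^2\rceil$. Run CLIMB once on the extended ladder, with $FS_l$ equal steps in segment $l$. Let $Y_l$ be the average of $G$ over the endpoints of these runs. By the cost bound in Sec A.5, this takes expected time $\tilde O(n^2/\varepsilon^2)$.

We compare $Y_l$ with $\log(\Xi_{l+1}/\Xi_l)=\int_0^1\mathbb E_\alpha G\,d\alpha$. Call a quantity *negligible* if it is at most $(n/\varepsilon)^{O(1)}e^{-\ell}$. Note that $|G|\le n$.

- By (5), the law of each endpoint differs negligibly from its $\mu_\alpha$.
- By (4), the Riemann sum has error at most $1/F$, and the variances of the terms contribute at most $1/F$ to $\operatorname{Var}Y_l$.
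- The covariances between terms are negligible. Given an endpoint $X$, the conditional mean of a later term is $(e^{\ell\mathcal L}H)(X)$, where $\mathcal L$ generates the next run and $|H|\le n$. By Theorem 1, this function is within $ne^{-\ell}$ of a constant in $L^2$ of the next law. By (5), it is within $\sqrt2\,ne^{-\ell}$ of that constant in $L^1(\mu_\alpha)$.

Thus $\sum_lY_l$ has root mean square error at most $2q/\sqrt F\le\varepsilon/50$, for $C$ large. By Chebyshev's inequality, its error is at most $\varepsilon/10$ with probability at least $0.96$.

The three errors give a factor $e^{\pm3\varepsilon/10}$, which lies within $1\pm\varepsilon$. The total failure probability, including that of the auctions, is less than $1/4$. ∎
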